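\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bt}{\bar{\tau}}
\newcommand{\hq}{\hat{q}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\tim}{\mathrm{time}}
\newcommand{\all}{\mathrm{all}}
\allowdisplaybreaks[1]

\begin{document}
\title{Slowly Drifting Change Rates and Optimal Freshness:\\ Sharp Regret for Poisson Crawlers and the Value of Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crawler must learn how often pages change from the very visits it is scheduling, and these rates do not stay fixed. We determine how much freshness this costs when the rates are independent reflected diffusions of known law with volatility of order $\sigma\to0$, the horizon is long, and bandwidth is limited on average.

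For crawlers that use exponential waiting times and schedule each page from its change bits alone, we find the optimal regret with its exact leading constant, under a non-degeneracy condition. It has order $\sigma\log(1/\sigma)$ if some page drifts across the level at which it stops being worth crawling, and order $\sigma$ otherwise. It is attained by the stochastic approximation estimator of Avrachenkov, Patil and Thoppe, given an explicit stepsize and a rule for revisiting abandoned pages. Using the lengths of the crawl intervals as well divides the optimal regret asymptotically by exactly $\sqrt{2\zeta(3)}\approx1.55$ in the first case, and by less in the second. For crawlers with arbitrary visit times, measured against optimal periodic crawling, the optimal regret is $\sigma^{4/5+o(1)}$ when some page crosses the corresponding level.
\end{abstract}

\section{Introduction}
A search engine answers queries from stored copies of web pages, and a crawler with limited bandwidth keeps those copies current. When the change rates of the pages are known, the best division of bandwidth is well understood, both for periodic visits \cite{cho2003effective} and for visits at Poisson times \cite{azar}. In both cases, a page that changes too fast for its importance is not crawled at all.

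The rates are rarely known, and a visit reveals only whether the page has changed since the previous one. Avrachenkov, Patil and Thoppe \cite{apt} gave two online estimators for this setting, one of them a stochastic approximation (SA). Their paper leaves three questions open. Which stepsize is ideal? How should estimation be combined with dynamic optimisation of the crawl rates? And why do estimators that discard the lengths of the crawl intervals come so close to maximum likelihood, which uses them?

These questions matter most when change rates move over time. The stepsize must then balance noise against lag forever, and an abandoned page may become valuable again. There is also a feedback problem. As a page nears the level at which it should be abandoned, its ideal crawl rate tends to zero, and the information about it dries up.

We answer all three questions, to leading order, for slowly diffusing rates. We give a crawler built on the SA estimator and prove that no Poisson crawler with the same information has a smaller leading constant. We then solve the same problem when interval lengths may be used, which gives their exact value. Finally, we drop the restriction to Poisson visits and find the optimal regret exponent among all crawlers.

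Section~\ref{sec:setup} describes the model, the crawler and the results. Section~\ref{sec:main} contains the proofs and a comparison with earlier work. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} lists open problems.

\section{Setup, Goal, and Key Contributions}\label{sec:setup}

\noindent\textbf{Setup}: There are $N$ independent pages, with importances $w_i>0$. Page $i$ has change rate $\Delta_i(t)=X_i(\sigma^2t)$. Here $X_i$ is a stationary diffusion on $[a_i,b_i]\subset(0,\infty)$, reflected at both ends, with smooth drift $\beta_i$ and smooth volatility $v_i>0$. We write $\pi_i$ for its stationary law and for the density of that law. Given $\Delta_i$, the page changes at the points of a Poisson process with intensity $\Delta_i(t)$.

All copies are fresh at time $0$. The $k$-th crawl of a page comes a time $\tau_k$ after the previous one. It refreshes the copy and returns the bit $I_k$, which is $1$ if the page changed in between. A crawler knows the model but does not see the $\Delta_i(t)$. It may use an independent random seed. We consider three classes.
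\begin{itemize}
\item A \emph{bit crawler} chooses a rate $p_k\ge0$ from the seed and the page's bits $I_1,\dots,I_k$. The wait $\tau_{k+1}$ is then exponential with rate $p_k$. This is the information used in \cite{apt}.
\item A \emph{timed crawler} is the same, except that $p_k$ may also depend on $\tau_1,\dots,\tau_k$. This is the information used by maximum likelihood \cite{cho2003estimating}.
\item An \emph{unrestricted crawler} chooses arbitrary crawl times from the seed and all past observations of all pages.
\end{itemize}
The first two classes are called \emph{Poisson crawlers}. Their rates are bounded by a constant that may depend on the crawler. \\[-1ex]

\noindent\textbf{Goal}: Maximise the freshness
\[
F=\frac1T\,\E\int_0^T\sum_{i}w_i\ind{\text{page $i$ is fresh at time }t}\,dt
\]
subject to $\bar p\le B$, where $B>0$ and $\bar pT$ is the expected number of crawls in $(0,T]$. All limits are taken as $\sigma\to0$, uniformly over $T\ge\sigma^{-3}$, with the other parameters fixed.

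The benchmark for Poisson crawlers is the problem of \cite{azar} with the current rates known:
\begin{equation}\label{eq:bench}
F^*=\max\Big\{\sum_iw_i\int\frac{p_i(x)}{p_i(x)+x}\,\pi_i(dx)\;:\;\sum_i\int p_i(x)\,\pi_i(dx)\le B\Big\}.
\end{equation}
We drop the index $i$ when discussing one page. If each crawl has a price $\lambda>0$, the best rate is
\[
p^*(x)=(\sqrt{\theta x}-x)_+,\qquad\theta=w/\lambda .
\]
So the page is abandoned when its change rate exceeds $\theta$. A unique price $\lambda^*$ exhausts the budget, and its rates solve \eqref{eq:bench}. For Poisson crawlers we assume that $\theta_i\notin\{a_i,b_i\}$ at this price, for all $i$. A page is \emph{critical} if $a_i<\theta_i<b_i$.

The optimal regrets $R^{\bit}$ and $R^{\tim}$ are $F^*-\sup F$, with the supremum over feasible crawlers in the class. The regret $R^{\all}$ of unrestricted crawlers is defined in the same way against a stronger benchmark: $p/(p+x)$ in \eqref{eq:bench} is replaced by $(p/x)(1-e^{-x/p})$, the freshness of periodic crawling. This benchmark has its own price $\lambda^*$ and levels $\theta_i=w_i/\lambda^*$. \\[-1ex]

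\noindent\textbf{Key Contributions}: Let $O$ be the observation from one crawl at rate $q$, so that $O=I$ for bit crawlers and $O=(\tau,I)$ for timed ones. If the change rate were a constant $y$, the likelihood $\rho_y(O)$ would be
\[
\rho^{\bit}_y(0)=\frac q{q+y},\quad\rho^{\bit}_y(1)=\frac y{q+y};\qquad
\rho^{\tim}_y(\tau,0)=e^{-y\tau},\quad\rho^{\tim}_y(\tau,1)=1-e^{-y\tau}.
\]
Let $\psi_y=\partial_y\log\rho_y$. The Fisher information per unit time, $J=q\,\E\psi_y^2$, equals
\begin{equation}\label{eq:J}
J^{\bit}(y,q)=\frac{q^2}{y(q+y)^2},\qquad J^{\tim}(y,q)=2q^2\sum_{n\ge1}\frac1{(q+ny)^3}.
\end{equation}
We omit the superscript in statements that hold for both classes. Put $J^*(y)=J(y,p^*(y))$ and $\delta=\sigma^{1/3}$.

The \emph{SA crawler} at price $\lambda$ never visits a page with $\theta<a$. For any other page it keeps an estimate $y\in[a,b]$, initially arbitrary, and works in rounds. Let $s=\max\{|y-\theta|,\delta\}$.
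\begin{itemize}
\item \emph{Active round} ($y\le\theta-\delta$). Crawl once at rate $p^*(y)$ and observe $O$. Set $\gamma=\sigma v(y)/\sqrt{J^*(y)}$.
\item \emph{Dormant round} ($y>\theta-\delta$). Crawl once at rate $\delta^4/s^2$ and ignore the result. Then crawl once at rate $1$ and observe $O$. Set $\gamma=\delta s$.
\end{itemize}
The new estimate is the projection of $y+\gamma\psi_y(O)$ onto $[a,b]$. For bit crawlers, the active update before projection is exactly the recursion of \cite{apt}:
\begin{equation}\label{eq:SA}
y\leftarrow y+\eta\,[I(y+p)-y],\qquad p=p^*(y),\qquad\eta=\frac{\sigma v(y)}{p\sqrt y}.
\end{equation}

For each page, define
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)=\sigma\int_{x\le\theta-\delta}\frac{Q(x)v(x)}{\sqrt{J^*(x)}}\,\pi(dx),\qquad
Q(x)=\frac{\lambda}{\sqrt{\theta x}}\Big(\frac12\sqrt{\frac\theta x}-1\Big)^2 .
\end{equation}
Our results, proved in Theorems~\ref{thm:main} and \ref{thm:all}, are as follows.
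\begin{enumerate}
\item In both Poisson classes, $R\sim\sum_i\Lambda_i(\lambda^*)$. The SA crawler attains this, after one initial coin toss between two prices near $\lambda^*$ to meet the budget.
\item If some page is critical, then
\begin{equation}\label{eq:headline}
R^{\bit}\sim\frac{\sigma\log(1/\sigma)}6\sum_{i\text{ critical}}\sqrt{\lambda^*w_i}\;v_i(\theta_i)\,\pi_i(\theta_i),\qquad
\frac{R^{\bit}}{R^{\tim}}\to\sqrt{2\zeta(3)} .
\end{equation}
\item If some page is critical for the periodic benchmark, then $R^{\all}=\sigma^{4/5+o(1)}$.
\end{enumerate}

\section{Change Rate Tracking}\label{sec:main}
Constants $c,C>0$ depend only on the model, and can be chosen locally uniformly in $\lambda$. We write $\Delta_t=\Delta(t)$ and use three standard facts about smooth non-degenerate reflected diffusions on a compact interval.
\begin{itemize}
\item[(D1)] Let $\cA g=\sigma^2(v^2g''/2+\beta g')$, and let $K^a,K^b$ be the reflection terms. For $g\in C^2$, the process $g(\Delta_t)-\int_0^t\cA g-g'(a)K^a_t+g'(b)K^b_t$ is a martingale. In particular, $K=K^a+K^b$ satisfies $\E K_\tau\le C(1+\sigma^2\E\tau)$ at stopping times.
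\item[(D2)] From any starting point, $\Omega_t=\sup_{u\le t}|\Delta_u-\Delta_0|$ satisfies $\Pr\{\Omega_t>z\sigma\sqrt t\}\le Ce^{-cz^2}$.
\item[(D3)] The process is reversible, $\pi$ is smooth and positive, and the transition density over one unit of time is at most $C/\sigma$.
\end{itemize}

\subsection{Prices and Single Crawls}
Let $V(x)=\max_{p\ge0}[wp/(p+x)-\lambda p]=\lambda(\sqrt\theta-\sqrt x)_+^2$. For unrestricted crawlers, define $V$ with the periodic freshness instead. In either case the dual function $\cD(\lambda)=\lambda B+\sum_i\int V_i\,d\pi_i$ has the unique minimiser $\lambda^*$, and $\cD(\lambda^*)$ is the benchmark. The \emph{priced loss} of a page is
\[
\cL(\lambda)=\int V\,d\pi-\frac1T\,\E\big[w\cdot(\text{time fresh})-\lambda\cdot(\text{number of crawls})\big].
\]
Thus $\sum_i\cL_i(\lambda)=\cD(\lambda)-F-\lambda(B-\bar p)$.

\begin{lemma}\label{lem:price}
In each class, $R\ge\inf\sum_i\cL_i(\lambda^*)$, where the infimum is over all crawlers in the class. Conversely, suppose this infimum is at least $-o(1)$. Suppose also that, for every $\lambda$ in a fixed compact interval with $\lambda^*$ in its interior, some crawler has $\sum_i\cL_i(\lambda)\le r_\sigma=o(1)$. Then $R\le r_\sigma$ for small $\sigma$.
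\end{lemma}
\begin{proof}
The first claim follows from the identity above. For the crawler associated with $\lambda$, apply the identity at $\lambda$ and at $\lambda^*$ to get
\[
(\lambda-\lambda^*)(B-\bar p)\ge\cD(\lambda)-\cD(\lambda^*)-o(1).
\]
So $\bar p>B$ at the left end of the interval and $\bar p<B$ at the right end. Bisection gives arbitrarily close prices $\lambda',\lambda''$ whose crawlers have $\bar p\ge B$ and $\bar p\le B$. Choose between these two at random so that $\bar p=B$. The resulting freshness is at least $\cD(\lambda^*)-r_\sigma-B|\lambda'-\lambda''|$.
\end{proof}

For Poisson crawlers, let $\ell(x,p)=V(x)-wp/(p+x)+\lambda p\ge0$. Explicitly,
\begin{equation}\label{eq:ell}
\ell(x,p)=\lambda\frac{(p-p^*(x))^2}{p+x}\quad(x\le\theta),\qquad
\ell(x,p)=\lambda\frac{p(p+x-\theta)}{p+x}\quad(x>\theta).
\end{equation}

\begin{lemma}\label{lem:loss}
Let $p_t$ be the crawl rate in force at time $t$. Uniformly over Poisson crawlers,
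\[
\cL(\lambda)=\frac1T\,\E\int_0^T\ell(\Delta_t,p_t)\,dt+O(\sigma^2).
\]
\end{lemma}
\begin{proof}
Let $Z_t$ indicate freshness, and consider the bounded process $(1-Z_t)/(p_t+\Delta_t)$. It vanishes after each crawl, whatever the new rate is. Its jumps therefore have compensator density
\[
\frac{Z_t\Delta_t-(1-Z_t)p_t}{p_t+\Delta_t}=Z_t-\frac{p_t}{p_t+\Delta_t}.
\]
By (D1), the motion of $\Delta$ contributes $O(1+\sigma^2T)$ to its expected increment. Hence $\E\int_0^TZ_t\,dt$ and $\E\int_0^Tp_t/(p_t+\Delta_t)\,dt$ differ by $O(1+\sigma^2T)$. The expected number of crawls is $\E\int_0^Tp_t\,dt$.
\end{proof}

A \emph{cycle} at rate $q$ from $x$ consists of the path of $\Delta$ started at $x$, an independent time $\tau\sim\mathrm{Exp}(q)$, and the bit $I$ for $(0,\tau]$. Write $x'=\Delta_\tau$ and $\hq=\min\{q,1\}$.

\begin{lemma}\label{lem:cycle}
The following hold uniformly in $q>0$ and $x,y\in[a,b]$.
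\begin{enumerate}
\item $q\,\E\psi_y=j\cdot(x-y)+O(\sigma\hq^2)$, where $j=j(x,y,q)\asymp\hq^2$ and $j=J(y,q)(1+O(|x-y|))$. The map $x\mapsto j\cdot(x-y)$ is $C$-Lipschitz.
\item $q\,\E\psi_y^2=J(y,q)(1+O(|x-y|+\sigma))$. For bounded $q$ and $n\ge2$, $\E|\psi_y|^n\le C_nq$.
\item Suppose the first two derivatives of $g_1(\tau,\cdot)$ are bounded by $C$, and those of $g_0(\tau,\cdot)$ by $C(1+\tau)$. Then $|\E[g_I(\tau,x')-g_I(\tau,x)]|\le C\,\E[\sigma^2\tau+K_\tau]$.
\item Over an interval of fixed length $\tau$, the Kullback--Leibler divergence between the laws of the bit at constant rates $x$ and $y$ is at most $C\tau(1+\tau)e^{-\min\{x,y\}\tau}(x-y)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\tau$ and the path, $I=0$ has probability $\omega=\exp(-\int_0^\tau\Delta_t\,dt)$. We have
\begin{equation}\label{eq:freeze}
|\omega-e^{-y\tau}|\le\tau e^{-a\tau}(|x-y|+\Omega_\tau),\qquad q\,\E[\tau(1+\tau)^ne^{-a\tau}]\le C_n\hq^2 .
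\end{equation}
Let $\psi^0,\psi^1$ be the values of $\psi_y$ when $I=0,1$. They are $-1/(q+y)$ and $q/(y(q+y))$ for bits, and $-\tau$ and $\tau/(e^{y\tau}-1)$ with times. In both cases $1/b\le\psi^1-\psi^0\le C(1+\tau)$.

The score has mean zero at the constant rate $y$, so $\E\psi_y=\E[(e^{-y\tau}-\omega)(\psi^1-\psi^0)]$. Define
\[
j=q\,\E\Big[\frac{e^{-y\tau}-e^{-x\tau}}{x-y}(\psi^1-\psi^0)\Big].
\]
This equals $J(y,q)$ at $x=y$ and is at least $q\,\E[\tau e^{-b\tau}]/b\ge c\hq^2$. Statement 1 now follows from \eqref{eq:freeze} and (D2). The same comparison applied to $\psi_y^2$ gives the first part of Statement 2. Its second part follows from the explicit values and $\omega\le e^{-a\tau}$.

In Statement 3, replacing $\omega$ by $e^{-x\tau}$ changes the expectation by at most $C\,\E\Omega_\tau^2$. The function $e^{-x\tau}g_0+(1-e^{-x\tau})g_1$ has two bounded derivatives, so (D1), applied given $\tau$, completes the bound.

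The divergence in Statement 4 is $\int_y^x(e^{-u\tau}-e^{-x\tau})\,\tau(1-e^{-u\tau})^{-1}du$, which gives the claim.
\end{proof}

\subsection{SA Crawler}
Tracking with information rate $J$ should leave a squared error of about $\sigma v/\sqrt J$, and each unit of squared error costs $Q$. This explains \eqref{eq:Lambda}. The work lies in showing that the blind region around $\theta$ and the dormant rounds add only a lower-order term.

\begin{theorem}\label{thm:upper}
Let $\theta>a$ and $\theta\ne b$. In either Poisson class, the SA crawler satisfies $\cL(\lambda)\le(1+o(1))\Lambda(\lambda)$, locally uniformly in $\lambda$.
\end{theorem}
\begin{proof}
Consider a round that starts with estimate $y$ and true rate $x$, and ends with $y'$ and $x'$. Let $\tau$ be its length and $\bt=\E\tau$. Put
\[
D=\gamma\psi_y(O),\quad M=|D|+\Omega_\tau,\quad e=y-x,\quad S(x)=\sqrt{(x-\theta)^2+\delta^2},\quad r=\sqrt{e^2+S(x)^2}.
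\]
Note that $\delta\le s\le2r$. We write $S$ for $S(x)$.

\smallskip\noindent\emph{Step 1: moments of a round.}
An active round has $p^*(y)\asymp s$, $\bt\asymp1/s$ and $\gamma\asymp\sigma/s$. A dormant round has $\bt\asymp s^2/\delta^4$. In both, $\gamma\le C\delta s$ and $\sigma^2\bt\le C(\delta s)^2$. By Lemma~\ref{lem:cycle} and (D2),
\begin{gather}
\E M^n\le C_n\sigma^2\bt\,(\delta s)^{n-2}\quad(n\ge2),\qquad
\E\int_0^\tau\Omega_t^n\,dt\le C_n\bt\,(\sigma^2\bt)^{n/2}\quad(n\ge1),\label{eq:mom}\\
\E D=-\kappa\bt e+O(\sigma^2\bt)\quad\text{for some }\kappa\ge c\sigma^2/(\delta s).\label{eq:mean}
\end{gather}
To check \eqref{eq:mean} in a dormant round, note that $\Delta$ moves by $O(\delta s)$ in mean before the second wait begins. This shifts $\E D$ by $O(\delta^2s^2)=O(\sigma^2\bt)$, and $\kappa=\gamma j/\bt\asymp\delta^5/s$. In an active round $\kappa=\gamma j\asymp\sigma s$. More precisely, with $\kappa_0=\sigma v\sqrt{J^*}$, an active round has
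\begin{equation}\label{eq:active}
\kappa=\kappa_0(y)(1+O(|e|)),\qquad\E D^2=\bt\sigma^2v(y)^2(1+O(|e|+\sigma)).
\end{equation}

Let $\langle G\rangle=T^{-1}\E\sum\bt\,G(y,x)$, summed over the rounds that start before $T$. The last of these overshoots $T$ by $O(\delta^{-4})=O(\delta^5T)$ in mean. Put $\varepsilon=\delta^4\int S^{-2}d\pi$, and observe that $\Lambda\asymp\sigma\int S^{-1}d\pi$. If $\theta<b$, then $\varepsilon\asymp\sigma$ and $\Lambda\asymp\sigma\log(1/\sigma)$. If $\theta>b$, then $\varepsilon\asymp\delta^4$ and $\Lambda\asymp\sigma$. So $c\delta^4\le\varepsilon=o(\Lambda)$ in both cases.

Jensen's inequality and \eqref{eq:mom} give $\bt S^{-n}\le C\,\E\int_0^\tau S(\Delta_t)^{-n}dt$ for $n=1,2$. By stationarity,
\begin{equation}\label{eq:avg}
\langle\sigma/S\rangle\le C\Lambda,\qquad\langle\delta^4/S^2\rangle\le C\varepsilon .
\end{equation}

\smallskip\noindent\emph{Step 2: large relative errors are rare.}
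Let $U(y,x)=e^8/r^5$. Then $e\,\partial_yU\ge3U$, and $\partial_xU$ has the sign of $-e$ because $5\sqrt2<8$. Hence projecting $y$ and reflecting $\Delta$ can only decrease $U$. Also $|\nabla U|\le C|e|^7/r^5$ and $|\nabla^2U|\le Ce^6/r^5$. Within distance $M$ of $(y,x)$, the second derivatives are at most $C(e^6+M^6)/r^5$; to see this, treat $M\le r/4$ and $M>r/4$ separately.

First move $x$ to $x'$ using (D1), and then move $y$ to $y+D$ using Taylor's formula. With \eqref{eq:mom} and \eqref{eq:mean}, this gives
\[
\E[U(y',x')-U(y,x)]\le\sigma^2\bt\Big[-\frac{ce^8}{\delta r^6}+\frac{Ce^6}{r^5}+C\delta^6\Big].
\]
Now $\delta e^6/r^5=(e^8/r^6)^{3/4}(\delta^4/r^2)^{1/4}$. Summing over rounds and using Young's inequality, we obtain
\[
\langle e^8/r^6\rangle\le C\langle\delta^4/S^2\rangle+C\delta^7+C\delta/(\sigma^2T)\le C\varepsilon .
\]
Fix a small $\xi>0$. Call a round \emph{bad} if $|e|>\xi S$, and \emph{good} otherwise. Good rounds have $s\asymp S$. Bad rounds have $r\le C_\xi|e|$, so $\langle r^2\ind{\text{bad}}\rangle\le C_\xi\varepsilon$.

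Call a term attached to a round \emph{negligible} if it is at most
\[
\bt\big[C\xi\sigma/S+C_\xi(r^2\ind{\text{bad}}+\delta^4/S^2+\varepsilon)\big]+C\delta^{-2}\E K_\tau .
\]
By \eqref{eq:avg} and (D1), negligible terms have expected sum at most $T(C\xi\Lambda+C_\xi\varepsilon)$.

\smallskip\noindent\emph{Step 3: a Lyapunov function with the exact constant.}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
m(z)=\chi\Big(\frac{\theta-z}\delta\Big)\frac{Q(z)+\sqrt\xi}{\kappa_0(z)},\qquad
W(y,x)=\int_x^y(z-x)m(z)\,dz,\qquad\Phi=\sigma^2v^2m .
\]
Here $m(z)=0$ for $z\in[a,b]$ with $z\ge\theta-\delta$, and $m$ is extended by constants outside $[a,b]$. On $[a,b]$ we have $m\le C/(\sigma S)$ and $|m'|\le C/(\sigma S^2)$. Consequently, for $z\in[a,b]$ and all $h$,
\begin{equation}\label{eq:mreg}
|m(z+h)-m(z)|\le\frac{C|h|(1+|h|/\delta)}{\sigma S(z)^2}.
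\end{equation}
The function $\Phi/\sigma^2$ obeys the same bounds on $[a,b]$. Projection and reflection again decrease $W$.

Since $\partial_x^2W=m(x)$, moving $x$ gives
\[
\E[W(y,x')-W(y,x)]\le\E\int_0^\tau\Big[\tfrac12\Phi(\Delta_t)+C\sigma^2\Big|\int_x^ym\Big|+C\sigma^2\|m\|_\infty\Omega_t\Big]dt .
\]
The middle term is at most $C\xi\sigma$ in good rounds and $C\delta^2|e|\le Cr^2$ in bad ones. The last term is negligible because $\sigma^2\|m\|_\infty\delta\le C\varepsilon$.

Moving $y$ and using \eqref{eq:mom} and \eqref{eq:mreg} gives
\[
\E[W(y+D,x')-W(y,x')]=m(y)\,\E\big[eD-(x'-x)D+\tfrac12D^2\big]+O\big(\bt\sigma(|e|+\delta s)/s^2\big).
\]
The remainder is negligible. The three main terms vanish in dormant rounds. In active rounds they behave as follows.
\begin{itemize}
\item By \eqref{eq:mean}, the first is $-\bt m(y)\kappa e^2$ plus the negligible term $O(\bt\sigma|e|/s)$.
\item The second is negligible by Lemma~\ref{lem:cycle}(3) with $g_I(\tau,z)=z\psi^I$, since $m(y)\gamma\le C\delta^{-2}$.
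\item By \eqref{eq:active}, the third is at most $C\bt\delta^2\le C\bt r^2$ in bad rounds, and at most $\bt(\Phi(x)/2+C\xi\sigma/S)$ in good ones. Moreover, \eqref{eq:mom} and \eqref{eq:mreg} give $\bt\Phi(x)\le\E\int_0^\tau\Phi(\Delta_t)dt+C\bt\delta^4/S^2$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:Wdrift}
\E[W(y',x')-W(y,x)]\le\E\int_0^\tau\Phi(\Delta_t)\,dt-\bt m(y)\kappa e^2+\text{negligible}.
\end{equation}

\smallskip\noindent\emph{Step 4: the loss of a round.} We claim that
\begin{equation}\label{eq:roundloss}
\E\int_0^\tau\ell(\Delta_t,p_t)\,dt\le\bt m(y)\kappa e^2+\text{negligible}.
\end{equation}
In an active round, \eqref{eq:ell} gives, for every $z\in[a,b]$,
\[
\ell(z,p^*(y))\le\min\big\{C(z-y)^2,\;Q(y)(z-y)^2+C|z-y|^3/s\big\}.
\]
The first bound makes the loss $O(\bt r^2)$, which is negligible if the round is bad or $s<2\delta$. In the remaining active rounds, the second bound and $\sigma^2\bt\le C\delta^5$ make the loss at most $\bt[(Q(y)+C\xi)e^2+C_\xi\delta^5]$. In these rounds $m(y)\kappa=(Q(y)+\sqrt\xi)(1+O(\xi))$. So \eqref{eq:roundloss} holds if $\xi$ is small.

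A dormant round loses at most $2\lambda+C\,\E\int_0^\tau(\theta-\Delta_t)_+^2dt$. The term $2\lambda\le C\bt\delta^4/s^2$ is negligible. Since $\theta-x\le\delta+|e|$, the integral is $O(\bt r^2)$, which settles bad rounds. In a good round, either $S\le4\delta$ or $x\ge\theta+S/2$. In both cases $(\theta-\Delta_t)_+^2\le C(\delta^4+\Omega_t^4)/S^2$, and the integral is negligible by \eqref{eq:mom}.

Finally, add \eqref{eq:Wdrift} and \eqref{eq:roundloss} and sum over rounds. Using $0\le W\le C\delta^{-4}$ and Lemma~\ref{lem:loss}, we get
\[
\cL\le\int\Phi\,d\pi+C\xi\Lambda+C_\xi\varepsilon\le(1+C\sqrt\xi)\Lambda+C_\xi\varepsilon .
\]
Let $\sigma\to0$ and then $\xi\to0$.
\end{proof}

\subsection{A Matching Lower Bound}
A crawler might vary its rates on purpose in order to learn faster. The next result shows that this gains nothing at leading order. Its proof balances the entropy that diffusion adds to the posterior against the information that crawls supply. We do this crawl by crawl, so that the analysis never hands a bit crawler the lengths of the intervals being studied.

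\begin{theorem}\label{thm:lower}
Let $\theta>a$ and $\theta\ne b$. In either Poisson class, $\cL(\lambda)\ge(1-o(1))\Lambda(\lambda)$ uniformly over all crawlers.
\end{theorem}
\begin{proof}
Fix a small $\xi>0$; constants may now depend on it. Split $[a,b]$ into cells of length $\delta$. Consider a cell $A$ whose centre $x_0$ is at distance at least $\xi$ from $a$, $b$ and $\theta/4$, and satisfies $s:=\theta-x_0\ge\delta^{1-\xi}$. Put
\begin{gather*}
p_0=p^*(x_0)\asymp s,\qquad J_0=J^*(x_0)\asymp s^2,\qquad Q_0=Q(x_0)\asymp1,\qquad\nu=\sigma v(x_0)/\sqrt{J_0},\\
L=\delta^{-4},\qquad d=\delta^{1-\xi/2},\qquad\cN=[x_0-d,x_0+d].
\end{gather*}
Let $\bar\ell=\min\{\ell,1\}$, and let $\cT$ be an independent exponential time with mean $L$. We show that, uniformly in $A$, in $t_0\ge1$ and in the crawler,
\begin{equation}\label{eq:window}
\E\Big[\int_{t_0}^{t_0+\cT}\bar\ell(\Delta_t,p_t)\,dt\;\Big|\;\Delta_{t_0}\in A\Big]\ge(1-o(1))\,Q_0\nu L .
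\end{equation}

\smallskip\noindent\emph{Step 1: a crawl rate is an estimate.}
Given $p\ge0$, let $y\in\cN$ be the point for which $p^*(y)$ is nearest to $p$, and let $q=p+1/L$. For $x\in\cN$, the value $p^*(y)$ lies between $p^*(x)$ and $p$. Since $\ell(x,\cdot)$ is convex, $\bar\ell(x,p)\ge(1-o(1))Q_0(x-y)^2$.

Let $\vartheta=\sqrt{d/s}=o(1)$. The function $J(x_0,q)/q^2$ decreases in $q$, while $J(x_0,q)$ increases. For $J^{\tim}$, the latter holds because it is the mean of $\tau/(e^{x_0\tau}-1)$ under the Gamma law with shape $2$ and rate $q$. Hence $J(x_0,q)\le(1+o(1))J_0$ if $p\le(1+\vartheta)p_0$. If $p$ is larger, \eqref{eq:ell} gives $\bar\ell\ge c\vartheta^2\hq^2$, and so $J(x_0,q)(x-y)^2\le Cds\,\bar\ell=o(J_0)\bar\ell$. In both cases,
\begin{equation}\label{eq:est}
\tfrac12\big(J(x_0,q)+J_0\big)(x-y)^2\le(1+o(1))\frac{J_0}{Q_0}\,\bar\ell(x,p)\qquad(x\in\cN).
\end{equation}

\smallskip\noindent\emph{Step 2: an entropy inequality for one cycle.}
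Take a cycle at rate $q$ whose starting point $x$ has density $f$ with respect to $\pi$. Let $f^+(\cdot\mid O)$ be the conditional density of its endpoint $x'$ given $O$, again with respect to $\pi$.

Choose a smooth $\phi$ with $\phi(z)=z^2/2$ for $|z|\le2$ that is constant for $|z|\ge3$. Put $H(z)=d^2\phi((z-y)/d)/\nu$, which is flat near $a$ and $b$. Let $\omega_I$ be the probability of the observed bit given $\tau$ and the path. Define
\[
\mathcal M=\exp\Big(H(x')-H(x)-\int_0^\tau(e^H\cA e^{-H})(\Delta_t)\,dt\Big),\qquad
\Gamma=\frac{\rho^{\tim}_{x'}(\tau,I)}{\omega_I}\cdot\mathcal M\cdot\frac{\rho_y(O)}{\rho_{x'}(O)} .
\]
Let $P_\pi$ be the law of the cycle started from $\pi$. Under $P_\pi$, given $x'$ and $\tau$, the reversed path is the diffusion started at $x'$. Now reweight by the three factors of $\Gamma$ in turn.

The first factor gives the bit the law it has at the constant rate $x'$, independently of the rest of the path. The second is an exponential martingale of the reversed path, so it has conditional mean one and leaves the law of $(x',\tau,I)$ unchanged. The third gives $O$ its law at the constant rate $y$, whatever $x'$ is. Thus $x'$ and $O$ are independent under $\Gamma P_\pi$, and $x'\sim\pi$.

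It follows that $f^+(x'\mid O)\,\Gamma P_\pi$ is a probability measure. The divergence of the true law $f(x)P_\pi$ from it is non-negative, which says that
\begin{equation}\label{eq:ent}
\E\log f^+(x'\mid O)-\E\log f(x)\le\E[-\log\Gamma].
\end{equation}

\smallskip\noindent\emph{Step 3: evaluating the right side.}
With $g_I(\tau,z)=\log(\rho_z(O)/\rho_z^{\tim}(\tau,I))$, we have
\[
-\log\Gamma=\log\frac{\omega_I}{\rho^{\tim}_x(\tau,I)}+[g_I(\tau,x')-g_I(\tau,x)]+\log\frac{\rho_x(O)}{\rho_y(O)}-\log\mathcal M .
\]
Condition on $x$. By Statements 4 and 3 of Lemma~\ref{lem:cycle}, the first two terms have mean at most $C\,\E[\sigma^2\tau+K_\tau]$.

The third term has mean $\int_y^x\E\psi_z\,dz$, which is always at most $C/q$. If $x\in\cN$, then Lemma~\ref{lem:cycle}(1) and $\sigma|x-y|\le\delta(x-y)^2+\sigma^2/\delta$ bound it by
\[
q^{-1}\big[(\tfrac12+o(1))J(x_0,q)(x-y)^2+C\sigma^2/\delta\big].
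\]
We also have $(x-y)^2\le(1+\delta)(\Delta_t-y)^2+2\Omega_t^2/\delta$ and $\hq^2\,\E\int_0^\tau\Omega_t^2dt\le C\sigma^2/q$. So this bound is at most
\[
\E\int_0^\tau\big[(\tfrac12+o(1))J(x_0,q)(\Delta_t-y)^2+C\sigma^2/\delta\big]dt .
\]

By (D1), the fourth term has mean $\E\int_0^\tau(\frac12\sigma^2v^2H'^2-2\cA H)(\Delta_t)\,dt$. This integrand is bounded by $C$ everywhere. By the choice of $\nu$, on $\cN$ it equals $(\frac12+o(1))J_0(\Delta_t-y)^2-(1+o(1))J_0\nu$.

Combining these bounds with \eqref{eq:est} gives
\begin{multline}\label{eq:Gamma}
\E[-\log\Gamma]\le C\,\E K_\tau+\E\int_0^\tau\Big[(1+o(1))\frac{J_0}{Q_0}\bar\ell(\Delta_t,p)-(1-o(1))J_0\nu\\
+C\sigma^2/\delta+C\,\ind{x\notin\cN\text{ or }\Delta_t\notin\cN}\Big]dt .
\end{multline}

\smallskip\noindent\emph{Step 4: summing over a window.}
Let $\cH$ be generated by the seed and by all changes and crawls of the page up to $t_0$. Condition on $\cH$ and on $\Delta_{t_0}\in A$. The crawls cut $[t_0,t_0+\cT]$ into cycles. When the crawl rate is $p$, the cycle has rate $q=p+1/L$. Whether it ends with a crawl or with the end of the window is independent of its length, path and bit. Each rate $p$ is a function of $\cH$ and the observations $O$ of the earlier cycles. This includes the first crawl after $t_0$, whose result is determined by $\cH$ and the first $O$.

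We can therefore apply \eqref{eq:ent} to the successive posteriors given this information. The left sides telescope, and each posterior has non-negative relative entropy. So the expected sum of the terms $-\log\Gamma$ is at least $-\E\log f_0(\Delta_{t_0})$, where $f_0$ is the initial posterior.

To bound $f_0$, let $n$ be the number of changes in $[t_0-1,t_0]$. Their likelihood varies by a factor of at most $(b/a)^ne^{b-a}$ over all paths. Conditioning first on the path up to $t_0-1$ and using (D3), we find
\[
f_0\le\frac{C\sigma^{-1}(b/a)^n}{\Pr\{\Delta_{t_0}\in A\mid\cH\}}.
\]
Given $\Delta_{t_0}\in A$, the mean of $n$ is at most $b$, and the mean of $1/\Pr\{\Delta_{t_0}\in A\mid\cH\}$ is at most $1/\pi(A)$. By Jensen's inequality, $\E\log f_0(\Delta_{t_0})\le C\log(1/\sigma)$.

The error terms of \eqref{eq:Gamma} sum to $O(1)$. Indeed, $\sigma^2L/\delta=\delta$ and $\E K_{\cT}\le C$. Also $d/(\sigma\sqrt L)=\delta^{-\xi/2}$, so (D2) shows that $\E[\cT\,\ind{\Delta\text{ leaves }\cN\text{ in the window}}]$ is smaller than any power of $\sigma$. Thus
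\[
(1+o(1))\frac{J_0}{Q_0}\,\E\int_{t_0}^{t_0+\cT}\bar\ell\,dt\ge(1-o(1))J_0\nu L-C\log(1/\sigma).
\]
Since $J_0\nu L\asymp s/\delta\ge\delta^{-\xi}$, this proves \eqref{eq:window}.

Now sum \eqref{eq:window} over the admissible cells with weights $\pi(A)$, and integrate over $t_0\in[1,T]$. Times beyond $T$ contribute an error $O(L/T)=o(\sigma)$. By Lemma~\ref{lem:loss},
\[
\cL\ge(1-o(1))\sum_A\pi(A)Q_0\nu-o(\sigma).
\]
The sum is a Riemann sum for \eqref{eq:Lambda}, whose integrand varies by a factor $1+o(1)$ on each admissible cell. The omitted cells carry a fraction $O(\xi)+o(1)$ of $\Lambda$, with a constant independent of $\xi$. Let $\xi\to0$.
\end{proof}

\subsection{Optimal Regret and the Value of Timestamps}
\begin{theorem}\label{thm:main}
Suppose $\theta_i\notin\{a_i,b_i\}$ for all $i$ at the price $\lambda^*$.
\begin{enumerate}
\item In both Poisson classes, $R\sim\sum_i\Lambda_i(\lambda^*)$. This is attained by a random choice between two SA crawlers.
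\item If some page is critical, then \eqref{eq:headline} holds.
\item Otherwise both regrets have order $\sigma$, and $R^{\bit}/R^{\tim}$ has a limit in $(1,\sqrt{2\zeta(3)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:loss}, a page with $\theta<a$ has $\cL\ge-C\sigma^2$ under every crawler, and $\cL=O(\sigma^2)$ if it is never crawled. As $B>0$, some page has $\theta>a$, so $\sum_i\Lambda_i\ge c\sigma$.

As $x\uparrow\theta$, we have $p^*(x)\sim(\theta-x)/2$, $Q(x)\to\lambda/(4\theta)$ and $J^{\bit}(x,p^*)\sim(p^*)^2/\theta^3$. For bit crawlers, therefore, $Q/\sqrt{J^*}=\sqrt{\lambda w}/(2(\theta-x))+O(1)$. For a critical page this gives
\[
\Lambda^{\bit}=\tfrac16\sqrt{\lambda w}\,v(\theta)\pi(\theta)\,\sigma\log(1/\sigma)+O(\sigma).
\]
Next, with $z=1+q/x$, formula \eqref{eq:J} gives
\begin{equation}\label{eq:ratio}
\frac{J^{\tim}(x,q)}{J^{\bit}(x,q)}=2z^2\sum_{n\ge0}\frac1{(n+z)^3}=\int_0^\infty ue^{-u}\frac{u/z}{1-e^{-u/z}}\,du .
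\end{equation}
This decreases strictly from $2\zeta(3)$ at $q=0$ to $1$ as $q\to\infty$. So $\Lambda^{\bit}/\Lambda^{\tim}\to\sqrt{2\zeta(3)}$ for a critical page. For a page with $\theta>b$, both $\Lambda^{\bit}/\sigma$ and $\Lambda^{\tim}/\sigma$ are eventually positive constants, with ratio in $(1,\sqrt{2\zeta(3)})$.

In all cases the leading coefficient of $\Lambda(\lambda)$ is continuous at $\lambda^*$. Statement 1 now follows from Theorems~\ref{thm:upper} and \ref{thm:lower} and Lemma~\ref{lem:price}, on shrinking the interval of prices. Statements 2 and 3 follow from the expansions above.
\end{proof}

\subsection{Unrestricted Crawlers}
Periodic visits give more freshness than Poisson visits. However, rare periodic visits almost always find a change, whereas rare Poisson visits still produce some short, informative intervals. The periodic optimum turns out to be polynomially harder to track.

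\begin{theorem}\label{thm:all}
We always have $R^{\all}\le\sigma^{4/5-o(1)}$. If some page is critical at the price of the periodic benchmark, then $R^{\all}=\sigma^{4/5+o(1)}$.
\end{theorem}
\begin{proof}
Fix $\xi\in(0,1/20)$ and let $l=\log(1/\sigma)$. At the constant rate $x$, a crawl followed by a wait $\tau$ earns
\[
G(x,\tau)=\lambda\big[\theta(1-e^{-x\tau})/x-1\big],
\]
and $V(x)=\max\{0,\sup_\tau G(x,\tau)/\tau\}$. Since $|\partial_xG|\le C\min\{\tau,1\}$, the function $V$ is Lipschitz. It vanishes for $x\ge\theta$. By Lemma~\ref{lem:price}, it suffices to bound priced losses.

\smallskip\noindent\emph{Lower bound.}
Let $\epsilon=\sigma^{2/5+\xi}$ and $L=\epsilon^2/\sigma^2$. Cut time into windows, each with two halves of length $L$. Fix a page and a window. Condition on the past, the seed, the other pages, and the path of $\Delta$ in the window. Let $Y$ be the conditional mean of $\int V(\Delta_t)dt$ minus the net earnings in the window. Under this conditioning, the length of each crawl interval is determined when it begins. We cut intervals at the end of each half.

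Call the path \emph{regular} if it moves by at most $\sigma^{0.9}$ in every time span of length $l^2$. By (D2), this fails with probability at most $\sigma^{10}$, and $Y\ge-CL$ always holds. On a regular path, an interval of length $\tau$ that starts with a crawl at change rate $x$ earns at most $G(x,\tau)+C\sigma^{0.9}\tau$ in mean. This is in turn at most $\int V(\Delta_t)dt+C\sigma^{0.9}\tau$. Both bounds use that a copy stays fresh beyond $l^2$ with probability at most $e^{-al^2}$. The time before the first crawl in a half earns at most $w/a$. So each half contributes at least $-C\sigma^{0.9}L$ to $Y$. In particular, $\cL\ge-C\sigma^{0.9}$ for every page.

Now let the page be critical, and let the window start within $\epsilon$ of $\theta$. Consider regular paths that stay within $4\epsilon$ of $\theta$. Call one \emph{high} if it is above $\theta+\epsilon$ throughout the second half, and \emph{low} if it is below $\theta-\epsilon$ there. After rescaling, the path converges to a Brownian motion, so each type has probability at least $c$.

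Take any high path and any low path, and mark their quantities by $+$ and $-$. Let $n$ count the crawls in the second half. On both paths,
\[
G(x,\tau)\le C\epsilon-\lambda e^{-\theta\tau}\le C\epsilon\ind{\tau\ge1}-\tfrac\lambda2e^{-\theta\tau}.
\]
Also $G\le-c\epsilon$ for $x\ge\theta+\epsilon$. For $x\le\theta-\epsilon$, the choice $\tau=l/a$ shows that $V(x)\ge c\epsilon/l$. Hence
\begin{gather*}
Y_+\ge\tfrac\lambda2\,\E_+\textstyle\sum e^{-\theta\tau}-C\epsilon L,\qquad Y_+\ge c\epsilon\,\E_+n-C\sigma^{0.9}L,\\
Y_-\ge c\epsilon L/l-C\epsilon\,\E_-\min\{n,L\}-C\sigma^{0.9}L .
\end{gather*}
Suppose $Y_+\le\epsilon L$. By Lemma~\ref{lem:cycle}(4), each interval adds at most $C\epsilon^2(l^4e^{-\theta\tau}+\sigma\tau)$ to the divergence between the two laws of the observations. The at most two intervals that straddle the start of a half add $O(\epsilon^2)$. By the first inequality, the total is $O(l^4\epsilon^3L)=O(l^4\sigma^{5\xi})$.

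Pinsker's inequality then gives $\E_-\min\{n,L\}\le\E_+n+\sigma^{2\xi}L$. The other two inequalities now yield $\max\{Y_+,Y_-\}\ge c\epsilon L/l$. This also holds when $Y_+>\epsilon L$. So either all high paths or all low paths have $Y\ge c\epsilon L/l$. A window starts within $\epsilon$ of $\theta$ with probability at least $c\epsilon$. Therefore
\[
\cL\ge c\epsilon^2/l-C\sigma^{0.9}\ge c\sigma^{4/5+2\xi}/l .
\]

\smallskip\noindent\emph{Upper bound.}
Redefine $\delta=\sigma^{2/5-\xi}$, and define $s$ and $S$ from it as before. Write $\lesssim$ for inequality up to a fixed power of $l$. For $y<\theta$, the optimal period $\tau^*(y)$ solves $(1+y\tau^*)e^{-y\tau^*}=1-y/\theta$. So, for $y\le\theta-\delta/2$, we have $c\le\tau^*\lesssim1$, $e^{-y\tau^*}\gtrsim s$ and $|d\tau^*/dy|\lesssim1/s$.

The crawler keeps an estimate $y$ and works in phases.
\begin{itemize}
\item If $y\le\theta-\delta$ (active), set $h=\sigma^{1/2}s^{-1/4}$ and make $\lceil h^2/(\sigma^2\tau^*(y))\rceil$ crawls with period $\tau^*(y)$.
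\item Otherwise (dormant), set $h=\sigma^\xi s$. Wait for time $h^2/\sigma^2$, crawl, and then make $\lceil h^{-2}\rceil$ crawls with period $1$.
\end{itemize}
The next estimate is $-\log(\text{fraction of zero bits})$ divided by the period, computed from the periodic crawls and projected onto $[a,b]$. The crawler begins with $\lceil1/\sigma\rceil$ crawls of period $1$. It starts afresh in this way at the end of the first phase that finishes at least $\sigma^{-3}$ after the last such start.

An active or dormant phase lasts $\Theta(h^2/\sigma^2)$ and has $h\le\sigma^\xi s$. Suppose it starts with error $\lesssim\sigma^\xi s$. By (D2), $\Delta$ moves by $\lesssim h$ during it, except with probability $\sigma^{10}$. Given such a path, the bits are independent and the expected number of zeros is $\gtrsim h^{-2}$. By the Chernoff bound, the new error is $\lesssim h$, again except with probability $\sigma^{10}$. The power of $l$ here does not depend on the one in the hypothesis, and the new $s$ is comparable to the old one. So the hypothesis propagates. The initial phase establishes it, with error $\lesssim\sqrt\sigma$. Failures and initial phases together cost $O(\sigma^2)$ per unit time.

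In an active phase, replacing the expected loss of each interval by $\tau V(x)-G(x,\tau)$ costs $\lesssim\sigma$ per unit time. Since $\partial_x\partial_\tau(G/\tau)$ is bounded, the envelope theorem gives
\[
V(x)-G(x,\tau^*(y))/\tau^*(y)\lesssim(x-y)^2/s\qquad\text{for }|x-y|\le s/2 .
\]
The loss rate is thus $\lesssim\sigma s^{-3/2}$, unless the previous phase was dormant. In that case $s\asymp\delta$ and the loss rate is $\lesssim\delta$. A dormant phase crawls with frequency $O(\sigma^2/h^4)=O(\delta^5/s^4)$. During it, $V(\Delta_t)$ is $O(\delta)$, and is zero unless $s=\delta$.

All these rates are $\lesssim\delta^{5/2}S(\Delta_t)^{-3/2}$. The phase cut by $T$ costs $O(\sigma^{-2}/T)=O(\sigma)$. Integrating against $\pi$ gives $\cL\lesssim\delta^2=\sigma^{4/5-2\xi}$, locally uniformly in $\lambda$. As $\xi$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Comparison with Existing Results}
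The estimators of \cite{apt}, and the momentum estimator added in \cite{apt2}, are analysed for a constant change rate and a constant crawl rate. Their combination with the optimiser is studied there by simulation. For constant change rates, Upadhyay et al.\ \cite{upadhyay} prove $O(\sqrt T)$ cumulative regret for explore-then-commit, and they point out the difficulty caused by abandoned pages. Kolobov et al.\ \cite{kolobov19} learn constant rates under a different objective.

Singh \cite{singh} estimates time-varying change rates. Kolobov, Bubeck and Zimmert \cite{kolobov20} allow costs to vary adversarially and prove $O(T^{2/3})$ regret against the best \emph{fixed} schedule, whereas our benchmark follows the current rates. We know of no earlier matching bounds for crawling against such a moving benchmark.

Several ingredients come from other areas. Reflected Brownian parameters, with steady-state regret measured in terms of volatility, were used for bandits by Slivkins and Upfal \cite{slivkins}; see also \cite{keller,besbes,min}. When the flow of information is fixed, the tracking error $\sigma v/\sqrt J$ and the corresponding SA gain are classical \cite{benveniste}, as are lower bounds on filtering error \cite{bobrovsky}. The entropy balance behind Theorem~\ref{thm:lower} is in the spirit of Mayer-Wolf and Zakai \cite{mayer}. In our problem the flow of information is chosen by the crawler, and the ideal choice shuts it off at $\theta$. This produces both the logarithm and the model-independent factor $\sqrt{2\zeta(3)}$.

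\section{Numerical Illustration}\label{sec:num}
The numbers below are evaluations of our formulas; we report no simulations.

Take one page with $w=1$, let $X$ be standard Brownian motion reflected in $[1,4]$, and let $B=11/96$. Then $\lambda^*=4/9$ and $\theta=9/4$, so $R^{\bit}\sim\sigma\log(1/\sigma)/27$. The logarithm grows slowly, so terms of order $\sigma$ will still matter at moderate $\sigma$.

Formula \eqref{eq:ratio} gives the factor by which discarding interval lengths inflates the integrand of \eqref{eq:Lambda}.
\begin{center}
\begin{tabular}{c|ccccc}
crawl rate / change rate & $0$ & $1/2$ & $1$ & $2$ & $\infty$\\\hline
$\sqrt{J^{\tim}/J^{\bit}}$ & $1.55$ & $1.37$ & $1.27$ & $1.18$ & $1$
\end{tabular}
\end{center}
At constant rates, this is also the ratio of the asymptotic standard deviations of efficient estimators without and with timestamps. The first experiment of \cite{apt} has rate ratio $3/5$. The factor there lies between $1.27$ and $1.37$, which accounts for the small gap to maximum likelihood observed in that experiment.

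\section{Conclusion and Future Work}\label{sec:conc}
For slowly diffusing change rates of known law and an average bandwidth limit, the recursion \eqref{eq:SA}, together with dormant rounds, is optimal to leading order among bit crawlers. Recording crawl times improves the leading term of a Poisson crawler's regret by at most $\sqrt{2\zeta(3)}$, with equality exactly when some page is critical.

Three problems remain open. The first is to find the term of order $\sigma$ in \eqref{eq:headline}. The second is to find the logarithmic factor and the constant in Theorem~\ref{thm:all}. The third is to treat a bandwidth limit that holds at every instant, with the price and the volatility learnt online.

\end{document}
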